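# Determining the Number of Quantized Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Description-length arguments for PCA round each entry of an $m\times k$ orthonormal loadings matrix to a multiple of $\epsilon$, and then pay for the number of possible outcomes. We find sharp asymptotics for the logarithm of this number on both sides of the scale $\epsilon=m^{-1/2}$, for all $k\le m$. On coarse grids, orthogonality changes the leading constant by a Marchenko–Pastur factor, which is $(8/3\pi)^2$ for square matrices. The same proof gives the sharp entrywise metric entropy of these matrices, and shows that coarse rounding uses asymptotically four times as many bits as an optimal quantizer. On fine grids, we determine the number of bits up to $o(1)$ per entry.

## 1 Introduction

### 1.1 The Problem of Counting Quantized Loadings

For $1\le k\le m$, let $\mathcal S=\{Q\in\mathbb R^{m\times k}:Q^TQ=I_k\}$ be the Stiefel manifold. Write $[x]_\epsilon=\epsilon\lfloor x/\epsilon+1/2\rfloor$, applied to matrices entrywise, and let

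$$\mathcal V_k^\epsilon=\{[Q]_\epsilon:Q\in\mathcal S\}.$$

Tavory [15] bounds the normalized maximum likelihood of PCA by treating each element of $\mathcal V_k^\epsilon$ as a regression design and summing over the designs. The price of this reduction is $\ln|\mathcal V_k^\epsilon|$. For $\epsilon<1/m$, Lemma 2 of [15] estimates it from above by $(mk-k+1)\ln(1/\epsilon)+O(mk)$.

We ask for its actual value, and whether rounding is an efficient quantizer. For the second question, let $M_k^\epsilon$ be the least number of closed axis-parallel cubes of side $\epsilon$ that cover $\mathcal S$. This is the size of the best codebook with entrywise error $\epsilon/2$.

### 1.2 The Column Bound and the Marchenko–Pastur Law

A typical entry of $Q$ has order $m^{-1/2}$, so rounded matrices are sparse when $m\epsilon^2$ is large. Each column has at most $4/\epsilon^2$ nonzero entries. Listing their positions costs about $4k\epsilon^{-2}\ln(m\epsilon^2)$.

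One might expect this bound to be sharp. Random sparse columns are nearly orthogonal in pairs, and block-diagonal Hadamard matrices show that every column can have almost $4/\epsilon^2$ nonzero rounded entries. The true count is nevertheless smaller, by a factor involving the following constant.

**Definition 1.** For $0<\alpha\le1$, let $\mu_\alpha$ be the Marchenko–Pastur law, with density $\sqrt{(x_+-x)(x-x_-)}/(2\pi\alpha x)$ between $x_\pm=(1\pm\sqrt\alpha)^2$. Let $\mu_0$ be the point mass at $1$. Put

$$\kappa_\alpha=\int\sqrt x\,d\mu_\alpha(x).$$

This is a continuous positive function on $[0,1]$, with $\kappa_0=1$, $\kappa_\alpha<1$ for $\alpha>0$, and $\kappa_1=8/(3\pi)$.

### 1.3 Main Contribution: Sharp Counts for Coarse and Fine Grids

In the following, $m\to\infty$, and $k\le m$ may depend on $m$ in any way.

**Theorem 1 (Coarse grids).** *If $\epsilon\to0$ and $m\epsilon^2\to\infty$, then*

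$$\ln|\mathcal V_k^\epsilon|=(4+o(1))\,\kappa_{k/m}^2\,\frac{k}{\epsilon^2}\ln(m\epsilon^2),\qquad
\ln M_k^\epsilon=(1+o(1))\,\kappa_{k/m}^2\,\frac{k}{\epsilon^2}\ln(m\epsilon^2).$$

For square matrices, orthogonality thus multiplies the column bound by $64/(9\pi^2)\approx0.7205$.

**Theorem 2 (Fine grids).** *Let $d=mk-k(k+1)/2$ be the dimension of $\mathcal S$. If $m\epsilon^2\to0$, then*

$$\ln|\mathcal V_k^\epsilon|=\ln\frac{\operatorname{vol}_d(\mathcal S)}{\epsilon^d}+\frac12\ln\binom{mk}{d}+o(mk).$$

Here $\operatorname{vol}_d(\mathcal S)=2^{k(k-1)/4}\prod_{j=m-k+1}^m 2\pi^{j/2}/\Gamma(j/2)$ is the classical volume in the Frobenius metric. For $k=m$, Stirling's formula gives

$$|\mathcal V_m^\epsilon|=\left(\frac{4\sqrt\pi\,\mathrm e^{3/4}+o(1)}{\epsilon\sqrt m}\right)^{m(m-1)/2}.$$

Theorem 2 covers the whole range of [15]. At $k=m$ and $\epsilon\asymp1/m$, the logarithm is asymptotic to $\frac14m^2\ln m$, a quarter of the estimate there. Between the two theorems, we obtain only the order.

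**Corollary 1.** *If $m\epsilon^2$ stays bounded away from $0$ and $\infty$, then $\ln|\mathcal V_k^\epsilon|=\Theta(mk)$.*

### 1.4 Outline

Notation and earlier work complete this section. Section 2 bounds the number of sparse patterns by deleting entries whose positions can be predicted from the others. Section 3 supplies the matching construction and proves Theorem 1. Section 4 proves Theorem 2, using two lemmas from the Appendix. Section 5 lists what remains open.

### 1.5 Definitions and Notations

Put $N=mk$, $r=N-d$, $\alpha=k/m$ and $\kappa=\kappa_\alpha$. Passing to subsequences, we assume throughout that $\alpha\to\alpha_0$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants.

A position in a matrix is written $e=(i,j)$, and $X-e$ is $X$ with that entry set to zero. A *pattern* is a matrix $B\in\{0,\pm1\}^{m\times k}$, and $|B|$ is the size of its support.

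We identify matrices with points of $\mathbb R^N$. Let $\mathcal C=[-\frac12,\frac12]^N$, and let $\mathcal B$ be the centered Frobenius ball of radius $\sqrt N$. For every $X$,

$$|(X+R\mathcal B)\cap\mathbb Z^N|\le \mathrm e^{\psi(R)N},\qquad \psi(R)=4R+\ln\sum_{z\in\mathbb Z}\mathrm e^{-z^2/R}.\tag{1}$$

To see this, recenter at an integer point, double the radius, and sum $\exp(4RN-\|Z\|_F^2/R)$ over integer $Z$. Note that $\psi(R)\to0$ as $R\to0$.

Let $\beta(z)=\int\frac{x}{z+x}\,d\mu_\alpha(x)$ for $z>0$. The Marchenko–Pastur equation [2], and direct integration, give

$$z\beta(z)=(1-\alpha\beta(z))(1-\beta(z)),\qquad \frac2\pi\int_0^\infty\beta(y^2/c)\,dy=\kappa\sqrt c\quad(c>0).\tag{2}$$

### 1.6 Related Work

Schütt's entropy bounds for $\ell_2\to\ell_\infty$ [13] imply the upper bounds of Theorem 1 up to constant factors. Szarek [14] estimates covering numbers of the orthogonal group and its homogeneous spaces in unitarily invariant norms, and [9] treats Schatten balls. Estimates of that kind give the leading term $d\ln(1/(\epsilon\sqrt m))$ of Theorem 2, with error $O(mk)$. The realizability of individual sign patterns by orthogonal matrices is studied in [7]. We know of no earlier determination of the constants in either theorem.

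Several ideas come from elsewhere. The constant $(8/3\pi)^2$ arises from polar factors in the little Grothendieck problem of Bandeira, Kennedy and Singer [4], and our lower bound also uses a polar factor. Deleting an entry from a resolvent is the standard cavity method. Augeri [1] shows that the spectral deviations of sparse Wigner matrices that have bounded cost per edge are governed by quadratic vector equations, a principle close to Lemma 3.

Chakerian and Filliman [6] bound the volume of an $r$-dimensional projection of $\mathcal C$ by $\binom Nr^{1/2}$. Our converse reveals a determinantal process in random order, as Mészáros [12] does for localized kernels; our kernels are delocalized. The Gaussian Poisson summation in Appendix A.2 follows Banaszczyk [3].

## 2 Counting via Elimination of Predictable Entries

Call a pattern $B$ *$h$-feasible* if some $Q$ with $\|Q\|\le1$ satisfies $B_eQ_e\ge h$ on the support of $B$. Then $|B|\le k/h^2$, and every $B-e$ is also $h$-feasible. We will show that, beyond about $\kappa^2k/h^2$ entries, each further entry costs only a bounded number of bits. The counting step is the following.

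**Lemma 1.** *Assign to each pattern $B$ a list $\mathcal L(B)$ of at most $\ell$ positions. Call $e\in\operatorname{supp}B$ predictable if $e\in\mathcal L(B-e)$. Let $f_n$ count the $h$-feasible patterns with $n$ nonzero entries. If each of these has at least $q>0$ predictable entries, then $f_n\le(2\ell/q)f_{n-1}$.*

*Proof.* There are at least $qf_n$ pairs $(B,e)$ with $e$ predictable. Each is determined by $B-e$, an element of its list, and a sign. ∎

The lists will come from a resolvent. For an $m\times k$ matrix $X$ and $y>0$, put

$$G=G_y(X)=X(y^2I+X^TX)^{-1},\qquad a_i=\sum_jX_{ij}G_{ij},\qquad b_j=\sum_iX_{ij}G_{ij}.$$

Then $\|G\|\le1/(2y)$ and $\|G\|_F\le\sqrt k/(2y)$. The numbers $a_i$ and $b_j$ are the diagonal entries of $GX^T$ and $X^TG$, so they lie in $[0,1)$. If $\sigma_l$ are the singular values of $X$, their averages are

$$\bar b=\frac1k\sum_l\frac{\sigma_l^2}{y^2+\sigma_l^2},\qquad \bar a=\alpha\bar b.$$

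Finally, define

$$q_{ij}=y^{-2}X_{ij}^2(1-a_i)(1-b_j),\qquad \Delta_y=\frac1k\sum_e|X_eG_e-q_e|.$$

**Lemma 2.** *(a) If $c=\|X\|_F^2/k\le2$, then*

$$\bar b+\frac1k\sum_i(a_i-\bar a)^2+\frac1k\sum_j(b_j-\bar b)^2\le\frac c{y^2}(1-\alpha\bar b)(1-\bar b)+\Big(3+\frac4{y^2}\Big)\Delta_y.$$

*(b) If $|X_e|\le2y$, then $|X_eG_e-q_e|\le2|X_e|\,|G_y(X-e)_e|+|X_e|^3/y^3$.*

*Proof.* (a) For $u,v<1$ we have $\frac1{(1-u)(1-v)}\ge\mathrm e^{u+v}\ge1+u+v$. Hence

$$\frac{(1-\bar a)(1-\bar b)}{(1-a_i)(1-b_j)}\ge\lambda_{ij}:=1+\frac{a_i-\bar a}{1-\bar a}+\frac{b_j-\bar b}{1-\bar b}.$$

Jensen's inequality gives $\bar b\le c/(y^2+c)$, so $|\lambda_{ij}|\le3+4/y^2$. Multiply by $q_{ij}/k$ and sum. The left side becomes $cy^{-2}(1-\bar a)(1-\bar b)$. On the right, replacing $q_e$ by $X_eG_e$ costs at most $(3+4/y^2)\Delta_y$. The claim follows from

$$\sum_eX_eG_e\lambda_e=k\bar b+\frac{\sum_i(a_i-\bar a)^2}{1-\bar a}+\frac{\sum_j(b_j-\bar b)^2}{1-\bar b}.$$

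(b) The matrix $H=\begin{pmatrix}yI&X\\-X^T&yI\end{pmatrix}$ satisfies $\|H^{-1}\|\le1/y$. The block of $H^{-1}$ on indices $i,m+j$ is $\begin{pmatrix}u&-g\\g&w\end{pmatrix}$, where $u=(1-a_i)/y$, $w=(1-b_j)/y$ and $g=G_e$.

Use primes for $X-e$, and put $x=X_e$. The identity $H'^{-1}-H^{-1}=H'^{-1}(H-H')H^{-1}$ gives $|u'-u|\le|x|/y^2$ and $g-g'=x(u'w-g'g)$. Therefore

$$|g-xuw|=|g'(1-xg)+xw(u'-u)|\le2|g'|+x^2/y^3.$$

Multiply by $|x|$, noting that $q_e=x^2uw$. ∎

**Lemma 3.** *If $h\to0$ and $mh^2\to\infty$, the logarithm of the number of $h$-feasible patterns is at most $(\kappa^2+o(1))kh^{-2}\ln(mh^2)$.*

*Proof.* Fix $\theta\in(0,1)$, put $\eta=\theta/8$, and let $\delta>0$ be small. Define

$$\Gamma(B)_e=\int_\eta^{1/\eta}|G_y(hB)_e|\,dy,\qquad \mathcal L(B)=\{e:\Gamma(B)_e\ge\delta h\}.$$

Since $\|\Gamma(B)\|_F\le\sqrt k\ln(1/\eta)$, each list has at most $k\ln^2(1/\eta)/(\delta h)^2$ elements.

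Suppose $B\ne0$ is $h$-feasible and has fewer than $\delta k/h^2$ predictable entries. Put $X=hB$, so that $c=h^2|B|/k\le1$. By Cauchy–Schwarz, the predictable entries contribute at most $\sqrt\delta/(2y)+\delta/y^2$ to $\Delta_y$. Apply Lemma 2(b) to the other entries. For $h\le2\eta$, this yields

$$\int_\eta^{1/\eta}\Delta_y\,dy\le\zeta:=\sqrt\delta\ln(1/\eta)+\frac\delta\eta+2\delta+\frac h{\eta^2}.$$

Choose $\delta$, depending only on $\theta$, so that $(3+4/\eta^2)\zeta\le\theta/4$ for all small $h$.

The function $b\mapsto b-cy^{-2}(1-\alpha b)(1-b)$ has slope at least $1$ on $[0,1]$. By (2), it vanishes at $\beta(y^2/c)$. Lemma 2(a) thus gives $\bar b\le\beta(y^2/c)+(3+4/y^2)\Delta_y$. Outside $[\eta,1/\eta]$ we use $\bar b\le\min(1,y^{-2})$. If $Q$ witnesses feasibility, then

$$c\le\frac{\langle X,Q\rangle}k\le\frac{\|X\|_*}k=\frac2\pi\int_0^\infty\bar b\,dy\le\kappa\sqrt c+2\eta+\frac\theta4\le\frac{\kappa^2+c+\theta}2.$$

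Hence $|B|\le n_0:=(\kappa^2+\theta)k/h^2$.

By Lemma 1, $f_n\le C_\theta f_{n-1}$ for all $n>n_0$, with $C_\theta\ge1$ depending only on $\theta$. At most $(2\mathrm eN/n_0)^{n_0}$ patterns have $|B|\le n_0$, and $f_n=0$ for $n>k/h^2$. Consequently,

$$\ln\sum_nf_n\le(\kappa^2+\theta)\frac k{h^2}\ln(mh^2)+O_\theta(k/h^2).$$

Since $\theta$ is arbitrary, the lemma follows. ∎

## 3 Reducing Coarse Quantization to Sparse Random Matrices

For a random pattern, Lemma 2(a) is asymptotically an equality. This determines the polar factor on almost all of the support.

**Lemma 4.** *Let $s\to\infty$ and $p=s/m\to0$. Let $B$ have independent entries, equal to $1$ and $-1$ with probability $p/2$ each, and zero otherwise. Write $B=Q(B^TB)^{1/2}$ with $Q\in\mathcal S$. Then, in probability, $|B|/(ks)\to1$ and*

$$\frac1{ks}\sum_{e\in\operatorname{supp}B}\left|\sqrt s\,B_eQ_e-\kappa\right|\to0.$$

*Proof.* Limits of random quantities are in probability. Put $X=B/\sqrt s$. Chebyshev's inequality gives $c=|B|/(ks)\to1$.

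The spectral distribution of $X^TX$ tends to $\mu_{\alpha_0}$. For $\alpha_0>0$, this is the Marchenko–Pastur theorem for independent, centered, unit-variance entries satisfying Lindeberg's condition [2, Theorem 3.10]. It applies because the entries of $\sqrt mX$ are bounded by $o(\sqrt m)$. For $\alpha_0=0$, it follows from $\mathbb E\|X^TX-I\|_F^2\le k/s+k^2/m=o(k)$.

Fix $y>0$. The variable $G_y(X-e)_e$ is independent of $B_e$, and equals $G_e$ when $B_e=0$. Thus

$$\mathbb E\sum_{e\in\operatorname{supp}B}G_y(X-e)_e^2\le\frac p{1-p}\,\mathbb E\|G\|_F^2=o(k).$$

Lemma 2(b) and Cauchy–Schwarz give $\Delta_y\to0$. Also $\bar b-\beta(y^2)\to0$. By (2) and Lemma 2(a),

$$\sum_i(a_i-\bar a)^2+\sum_j(b_j-\bar b)^2=o(k).$$

Both $\sum_i(\sum_jX_{ij}^2)^2$ and $\sum_j(\sum_iX_{ij}^2)^2$ have expectation at most $2k$. Cauchy–Schwarz therefore gives $\sum_{ij}X_{ij}^2(|a_i-\bar a|+|b_j-\bar b|)=o(k)$. Using (2) again, $\sum_e|q_e-\beta(y^2)X_e^2|=o(k)$, and so

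$$\frac1k\sum_e\left|X_eG_e-\beta(y^2)X_e^2\right|\to0.\tag{3}$$

The left side is at most $\sqrt c/(2y)+c$. By dominated convergence on the event $c\le2$, its integral over any fixed interval $[\eta,1/\eta]$ also tends to zero.

Let $f(x)=\frac2\pi\int_\eta^{1/\eta}\frac{\sqrt x}{y^2+x}\,dy\in[0,1]$. Then $\frac2\pi\int_\eta^{1/\eta}G_y\,dy=Qf(X^TX)$. Integrating (3), and applying Cauchy–Schwarz to $Q-Qf(X^TX)$, we get

$$\frac1k\sum_e|X_eQ_e-\kappa X_e^2|\le\Big(\int(1-f)^2d\mu_{\alpha_0}\Big)^{1/2}+\int\sqrt x\,(1-f)\,d\mu_{\alpha_0}+o(1).$$

As $\eta\to0$, $f(x)\to1$ for $x>0$, and $\mu_{\alpha_0}$ has no atom at zero. Both integrals vanish in the limit. ∎

We can now count the coarse roundings.

*Proof of Theorem 1.* We begin with the lower bounds. Let $h$ be a fixed multiple of $\epsilon$. Suppose $\mathcal F$ is a family of sets of positions, each of size $O(k/h^2)$, such that for every $Q\in\mathcal S$ some member contains $\{e:|Q_e|>h\}$. We claim that

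$$\ln|\mathcal F|\ge(\kappa^2-o(1))\,kh^{-2}\ln(mh^2).\tag{4}$$

Fix $\gamma\in(0,1)$, and apply Lemma 4 with $s=(1-\gamma)\kappa^2/h^2$. With probability tending to one, $|Q_e|>h$ on at least $(1-\gamma)ks$ positions of $\operatorname{supp}B$. A fixed set $F$ contains that many positions of $\operatorname{supp}B$ with probability at most $2^{|F|}p^{(1-\gamma)ks}$. A union bound gives $\ln|\mathcal F|\ge(1-\gamma)ks\ln(m/s)-O(k/h^2)$. Letting $\gamma\to0$ proves (4).

For $\mathcal V_k^\epsilon$, apply (4) to the supports of its elements, with $h=\epsilon/2$. For a cover by cubes, fix $\theta\in(0,1/2)$. Choose a point $Q'\in\mathcal S$ in each cube that meets $\mathcal S$, and apply (4) to the sets $\{e:|Q'_e|\ge\theta\epsilon\}$, with $h=(1+\theta)\epsilon$. Then let $\theta\to0$.

We turn to the upper bounds. The integer matrix $Z=[Q]_\epsilon/\epsilon$ has an $\epsilon/2$-feasible sign pattern. Moreover $|Z_e|\le2|Q_e|/\epsilon$, so

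$$\sum_e|Z_e|\le\|Z\|_F^2\le4k/\epsilon^2.\tag{5}$$

Given the pattern, there are thus at most $2^{4k/\epsilon^2}$ choices of magnitudes. Lemma 3 gives the upper bound on $|\mathcal V_k^\epsilon|$.

To build a cover, take $h=(1-\theta)\epsilon$ and $n=\lfloor k/(\theta\epsilon)^2\rfloor$. There is a list of at most $2^nn\ln(2N)+2$ matrices $\Sigma\in\{\pm1\}^{m\times k}$ that realizes every assignment of signs to at most $n$ positions. Indeed, a random list of this length works with positive probability, by a union bound.

Given $Q\in\mathcal S$, choose $\Sigma$ from the list to agree in sign with $Q$ wherever $|Q_e|>\theta\epsilon$. Cover $Q$ by the product of the following intervals of length $\epsilon$:

- the closed rounding interval of $Q_e$, if $|Q_e|\ge h$;
- the interval $\Sigma_e\cdot[-\theta\epsilon,h]$, otherwise.

This cube is specified by an $h$-feasible pattern, one of $2^{4k/\epsilon^2}$ choices of magnitudes, and an element of the list. Since $\ln N\le2\ln(m\epsilon^2)+4\ln(1/\epsilon)$, the last two contribute $o(k\epsilon^{-2}\ln(m\epsilon^2))$ to the logarithm. Apply Lemma 3 and let $\theta\to0$. ∎

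*Proof of Corollary 1.* The upper bound follows from (1) and (5). By Theorem 1, there are constants $\epsilon_0,t_0>0$ such that $\ln|\mathcal V_k^{\epsilon'}|\ge\kappa^2k/\epsilon'^2$ whenever $\epsilon'\le\epsilon_0$ and $m\epsilon'^2\ge t_0$. For odd $j$, $[Q]_\epsilon$ determines $[Q]_{j\epsilon}$. Take $\epsilon'=j\epsilon$ with $j$ a large odd constant. ∎

## 4 Reducing Fine Quantization to Projections of the Cube

The orthogonal projection onto the normal space of $\mathcal S$ at $Q$ is

$$K_Q(X)=\tfrac12Q(Q^TX+X^TQ).$$

It has rank $r$, and $\|(I-K_Q)X\|\le2\|X\|$. Define tangent balls and patches by

$$\mathcal T_Q(\rho)=\{Y\in\ker K_Q:\|Y\|\le\rho\},\qquad \mathcal P_Q(\rho)=\{Q'\in\mathcal S:\|Q'-Q\|\le\rho\}.$$

We have $\operatorname{vol}_d\mathcal T_Q(\rho)=\tau\rho^d$, where $\tau$ does not depend on $Q$. Small patches are nearly flat.

**Lemma 5.** *Let $\rho\le1/2$. For $Q'\in\mathcal P_Q(\rho)$, $\|K_Q(Q'-Q)\|\le\rho^2/2$. The image of $\mathcal P_Q(\rho)-Q$ under $I-K_Q$ contains $\mathcal T_Q(\rho-\rho^2)$ and lies in $\mathcal T_Q(\rho+\rho^2)$. Furthermore, $\operatorname{vol}_d\mathcal P_Q(\rho)=\tau\rho^d\mathrm e^{O(\rho N)}$.*

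*Proof.* The condition $Q+D\in\mathcal S$ is equivalent to $K_QD=-\frac12QD^TD$. This gives the first claim and the outer inclusion. For $Y\in\mathcal T_Q(\rho-\rho^2)$, the map $D\mapsto Y-\frac12QD^TD$ is a contraction of the operator ball of radius $\rho$. Its fixed point gives the inner inclusion.

For two points of the patch, $\|K_Q(D_1-D_2)\|_F\le\rho\|D_1-D_2\|_F$. Projection therefore changes Frobenius distances by a factor in $[\sqrt{1-\rho^2},1]$, which gives the volume estimate. ∎

Thickening a flat piece by a cube multiplies its volume by roughly the volume of the cube's normal projection. Appendix A.1 evaluates this factor.

**Lemma 6.** *(a) For every orthogonal projection $K$ of rank $r$ on $\mathbb R^N$ and every $0\le\delta\le1$,*

$$\operatorname{vol}_rK(\mathcal C+\delta\mathcal B)\le\binom Nr^{1/2}\mathrm e^{5\sqrt\delta N}.$$

*(b) For uniform $Q\in\mathcal S$, with probability tending to one, $\operatorname{vol}_r(K_Q\mathcal C)\ge\binom Nr^{1/2}\mathrm e^{-o(N)}$.*

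The thickened set is only about one cell thick, so its volume need not predict its number of lattice points. We must exclude tangent spaces that are aligned with the lattice. Call $Q$ *$(L,\delta)$-good* if

$$\mathbb Z^N+\mathcal T_Q(L\sqrt m)+\delta\mathcal B=\mathbb R^N.$$

Every $Q$ is $(0,1/2)$-good. Appendix A.2 proves the following.

**Lemma 7.** *For each $\delta>0$ there is a constant $L$ such that, for large $m$, a uniform $Q\in\mathcal S$ fails to be $(L,\delta)$-good with probability at most $\mathrm e^{-5N}$.*

*Proof of Theorem 2.* Put $t=\epsilon\sqrt m\to0$, $\rho=t^{2/3}$ and $\lambda=t^{5/6}$, so that $\rho^2\ll t\ll\lambda\ll\rho$.

By the dual Sudakov inequality [11], a Frobenius ball of radius $R$ is covered by $\exp(CR^2m/\lambda^2)$ operator balls of radius $\lambda$. In particular,

$$2\epsilon\mathcal B\ \text{ is covered by }\ \mathrm e^{o(N)}\ \text{ operator balls of radius }\lambda.\tag{6}$$

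Let $\nu(Q)$ be the number of distinct roundings of points of $\mathcal P_Q(\rho)$. Fix $A\in\mathcal V_k^\epsilon$, and consider the set of $Q$ for which $A$ is counted in $\nu(Q)$. It contains a patch of radius $\rho$. By (6), it is covered by $\mathrm e^{o(N)}$ patches of radius $\rho+2\lambda$. Lemma 5 thus gives

$$\int_{\mathcal S}\nu(Q)\,d\mathrm{vol}_d(Q)=|\mathcal V_k^\epsilon|\,\tau\rho^d\,\mathrm e^{o(N)}.\tag{7}$$

It remains to show that the average of $\nu$ is $\Lambda\mathrm e^{o(N)}$, where $\Lambda=\tau(\rho/\epsilon)^d\binom Nr^{1/2}$.

Fix $L$ and $0<\delta\le1/2$, and let $Q$ be $(L,\delta)$-good. The symmetric set $\mathcal F=\mathcal T_Q(Lt)+\delta\epsilon\mathcal B$ contains a measurable fundamental domain of $\epsilon\mathbb Z^N$. Hence, for compact $\mathcal X$,

$$\epsilon^N|\mathcal X\cap\epsilon\mathbb Z^N|\le\operatorname{vol}(\mathcal X+\mathcal F),\qquad \epsilon^N|(\mathcal X+\mathcal F)\cap\epsilon\mathbb Z^N|\ge\operatorname{vol}\mathcal X.\tag{8}$$

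For large $m$, the normal displacements in Lemma 5 lie in $\delta\epsilon\mathcal B$, because $\rho^2\sqrt k=t^{1/3}\epsilon\sqrt N$.

*Upper bound.* The roundings counted by $\nu(Q)$ lie in $Q+\mathcal T_Q(\rho+\rho^2)+\epsilon(\mathcal C+\delta\mathcal B)$. Add $\mathcal F$, and bound the resulting volume by the product of the volumes of its tangent and normal projections.

By (6), the tangent projection is covered by $\mathrm e^{o(N)}$ translates of $\mathcal T_Q(\rho+\rho^2+Lt+2\lambda)$. Lemma 6(a) bounds the normal projection. Thus (8) gives

$$\nu(Q)\le\Lambda\exp\big(5\sqrt{2\delta}\,N+o(N)\big).$$

Taking $(L,\delta)=(0,1/2)$ shows that $\nu(Q)\le\Lambda\mathrm e^{5N+o(N)}$ for every $Q$. The exceptional set of Lemma 7 therefore contributes at most $\Lambda\mathrm e^{o(N)}$ to the average. Letting $\delta\to0$ proves the upper bound.

*Lower bound.* Let $\mathcal X=Q+\mathcal T_Q(\rho-\rho^2-Lt)+(1-\sqrt\delta)\epsilon\mathcal C$. Each nonempty slice of $\mathcal X$ parallel to the tangent space contains a translate of this tangent ball. By Fubini and (8), $\mathcal X+\mathcal F$ contains at least

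$$\tau(\rho/\epsilon)^d\,(1-\sqrt\delta)^N\operatorname{vol}_r(K_Q\mathcal C)\,\mathrm e^{-o(N)}$$

points of $\epsilon\mathbb Z^N$. By Lemma 5, each has the form $A=Q'+\epsilon(E+W)$, with $Q'\in\mathcal P_Q(\rho)$, $E\in(1-\sqrt\delta)\mathcal C$ and $W\in2\delta\mathcal B$.

An entry of $(A-[Q']_\epsilon)/\epsilon$ vanishes if $|W_e|<\sqrt\delta/2$. Otherwise its absolute value is at most $1+|W_e|\le3|W_e|/\sqrt\delta$. So $A\in[Q']_\epsilon+6\sqrt\delta\,\epsilon\mathcal B$. By (1) and Lemmas 6(b) and 7, with probability tending to one,

$$\nu(Q)\ge\Lambda\,(1-\sqrt\delta)^N\exp\big(-\psi(6\sqrt\delta)N-o(N)\big).$$

Let $\delta\to0$ and use (7). ∎

## 5 Conclusions and Future Work

We determined the cost of specifying rounded loadings on both sides of the scale $\epsilon=m^{-1/2}$. On coarse grids it is governed by the mean singular value of a random matrix. On fine grids it is governed by the volume of the Stiefel manifold and the projections of the cube onto its normal spaces. In particular, summing over all rounded loadings costs at least a constant times $mk\ln m$ throughout the range $\epsilon<1/m$ used in [15].

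Two regimes are not settled here. When $m\epsilon^2$ has a finite positive limit, we have not identified the limit of $\ln|\mathcal V_k^\epsilon|/(mk)$. When $\epsilon$ is fixed, the patterns have bounded degrees, and we expect spectral measures of trees to replace the Marchenko–Pastur law.

## A Appendix

Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. We use the bound

$$\omega_jx^{j/2}=\frac{(\pi x)^{j/2}}{\Gamma(j/2+1)}\le\mathrm e^{\pi x}\qquad(x\ge0).\tag{9}$$

### A.1 Volumes of Projections of the Cube

*Proof of Lemma 6.* (a) Write $K_S$ for principal submatrices. The $j$th intrinsic volume of the zonotope $K\mathcal C$ is $V_j=\sum_{|S|=j}\sqrt{\det K_S}$, while $\sum_{|S|=j}\det K_S=\binom rj$. Cauchy–Schwarz and $\binom N{r-i}\le\binom Nr\binom ri$ give $V_{r-i}\le\binom Nr^{1/2}\binom ri$. By Steiner's formula and (9), the volume in question is

$$\sum_{i=0}^r\omega_i(\delta\sqrt N)^iV_{r-i}\le\binom Nr^{1/2}\mathrm e^{\pi\delta N}(1+\sqrt\delta)^r.$$

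This proves (a).

(b) Put $K=K_Q$. The numbers $\det K_S$, for $|S|=r$, form a probability distribution, the determinantal measure of $K$. If $\mathsf H$ is its Shannon entropy, Jensen's inequality gives $V_r\ge\mathrm e^{\mathsf H/2}$.

Put $p=\alpha_0/2=\lim r/N$, and let $\mathsf h$ be the binary entropy. It suffices to show that $\mathsf H\ge N\mathsf h(p)-o(N)$. This is trivial for $p=0$, so assume $v:=p(1-p)>0$.

The entries of $K$ are

$$K_{(i,a),(j,b)}=\tfrac12\big((QQ^T)_{ij}\mathbf 1_{a=b}+Q_{ib}Q_{ja}\big).$$

By concentration on the sphere and a union bound, all entries of $Q$ and of $QQ^T-\alpha I$ are $o(1)$ with probability tending to one. Fix such a $Q$, and from now on index $K$ by single letters. Put

$$v_l=K_{ll}(1-K_{ll}),\qquad \phi_l=\sum_{i\ne l}K_{il}^4,\qquad \Psi=\sum_l\big((K_{ll}-p)^2+\phi_l\big).$$

For any projection, $\sum_{i\ne l}K_{il}^2=v_l\le1/4$. Hence $\phi_l\le v_l^2$, and our $K$ has $\Psi=o(N)$.

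Reveal whether $l\in S$, one coordinate at a time, in uniformly random order. After $l$ is revealed, the conditional law on the remaining coordinates is again determinantal with a projection kernel [10, Section 6]. The new kernel is $K_{ij}+\xi K_{il}K_{lj}$, where $\xi=-1/K_{ll}$ with probability $K_{ll}$, and $\xi=1/(1-K_{ll})$ otherwise. We use the notation above for the current kernel.

If $v_l=0$, the remaining entries do not change, and we read $\phi_l/v_l$ as zero. Otherwise $\mathbb E\xi=0$, $\mathbb E\xi^2=1/v_l$ and $\mathbb E\xi^4\le1/v_l^3$. For centered $U$, we have $\mathbb E(x+U)^4\le x^4+8x^2\mathbb EU^2+3\mathbb EU^4$. The expected increase of $\Psi$ is therefore at most

$$\frac{\phi_l}{v_l}+\frac8{v_l}\sum_{\substack{i\ne j\\ i,j\ne l}}K_{ij}^2K_{il}^2K_{jl}^2+\frac{3\phi_l^2}{v_l^3}\le\frac{6\phi_l}{v_l}.$$

Here we used that the symmetric matrix $(K_{ij}^2\mathbf 1_{i\ne j})$ has row sums, and so norm, at most $1/4$.

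Next, $\phi_l/v_l\le\frac2v(\phi_l+(K_{ll}-p)^2)$. This is clear if $v_l\ge v/2$. Otherwise $|K_{ll}-p|\ge v/2$ and $\phi_l/v_l\le v_l<v/2$. Averaging over $l$, a step with $n$ coordinates remaining multiplies $\mathbb E\Psi$ by at most $1+12/(vn)$.

Fix $\eta>0$. As long as $n\ge\eta N$, we have $\mathbb E\Psi\le\mathrm e^{12/(v\eta)}o(N)=o(N)$. The next coordinate then satisfies $\mathbb E(K_{ll}-p)^2=o(1)$, so its conditional entropy is $\mathsf h(p)+o(1)$, uniformly over these steps. The chain rule gives $\mathsf H\ge(1-\eta)N\mathsf h(p)-o(N)$. Let $\eta\to0$. ∎

### A.2 Tangent Spaces Modulo the Integer Lattice

*Proof of Lemma 7.* First suppose $\alpha_0=0$. Given $Q$ and $X$, round the entries of $X$ independently and without bias to adjacent integers, obtaining $Z$. The standard norm bound for matrices with independent, centered, bounded entries gives $\mathbb E\|X-Z\|\le C\sqrt m$. Also $\mathbb E\|K_Q(X-Z)\|_F^2\le r/4$. By Markov's inequality, some $Z$ has both $\|X-Z\|\le3C\sqrt m$ and $\|K_Q(X-Z)\|_F^2\le r$. Since $r/N\to0$, every $Q$ is eventually $(6C,\delta)$-good.

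Now suppose $\alpha_0>0$, and define

$$\Phi(Q)=\sum_{Z\in\mathbb Z^N}\exp\Big(-2\pi^2\big(L^2\|(I-K_Q)Z\|_F^2+\delta^2\|Z\|_F^2\big)\Big).$$

We first show that, for large $m$, $\Phi(Q)\le\frac12\mathrm e^{\delta^2N}$ implies that $Q$ is $(12L,6\delta)$-good.

Let $Y_1,Y_2$ be independent standard Gaussian matrices. By its Fourier series, the density of $L(I-K_Q)Y_1+\delta Y_2$ modulo $\mathbb Z^N$ is at most $\Phi(Q)$. With probability at least $1/2$, this matrix lies in $\mathcal T_Q(6L\sqrt m)+2\delta\mathcal B$. The image of that set in the torus thus has measure at least $\mathrm e^{-\delta^2N}$.

Gaussian concentration, transported to $[0,1]^N$, says that the points at distance at least $u$ from a set of measure at least $1/2$ have measure at most $\mathrm e^{-\pi u^2}$. It follows that the image of $\mathcal T_Q(6L\sqrt m)+3\delta\mathcal B$ has measure greater than $1/2$. Its sum with itself is the whole torus, as required.

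Since $\delta$ is arbitrary, it remains to bound $\Phi(Q)$. We split the sum into three parts.

*Large matrices.* The terms with $Z\notin R\mathcal B$ sum to at most

$$\mathrm e^{-\pi^2\delta^2R^2N}\Big(\sum_{z\in\mathbb Z}\mathrm e^{-\pi^2\delta^2z^2}\Big)^N.$$

Choose $R\ge1$, depending on $\delta$, so that this is at most $1$.

*Matrices of nearly low rank.* Let $0<\eta<1/8$ and $\ell=\lceil\eta k\rceil$, so that eventually $\ell\le2\eta k$. If $Z\in R\mathcal B$ has $\sigma_\ell(Z)<\eta\sqrt m$, then $Z$ is within Frobenius distance $\eta\sqrt N$ of a matrix in $R\mathcal B$ of rank at most $\ell$. Such matrices have an $\eta\sqrt N$-net of size $(CR/\eta)^{4m\ell}$, by [5, Lemma 3.1] and a net for the radius. By (1), there are at most

$$(CR/\eta)^{8\eta N}\mathrm e^{\psi(2\eta)N}$$

of these $Z$. Choose $\eta$ so that this is at most $\mathrm e^{\delta^2N/2}$.

*The remaining matrices.* There are at most $\mathrm e^{\psi(R)N}$ of them. We claim that each satisfies, for every $\theta>0$,

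$$\mathbb P\big(\|(I-K_Q)Z\|_F\le\theta\sqrt N\big)\le\mathrm e^{2\pi N}\big(\sqrt2\,\theta/\eta\big)^{\ell(\ell-1)/2}.\tag{10}$$

By two-sided orthogonal invariance, we may replace $Z$ by the $m\times k$ diagonal matrix of its singular values, with $\sigma_1\ge\dots\ge\sigma_\ell\ge\eta\sqrt m$. Let $W$ be $\sqrt m$ times the upper-left $\ell\times\ell$ block of $Q$. Its density [8, Chapter 7] is

$$(\pi m)^{-\ell^2/2}\prod_{j=0}^{\ell-1}\frac{\Gamma((m-j)/2)}{\Gamma((m-\ell-j)/2)}\,\det(I-W^TW/m)^{(m-2\ell-1)/2}$$

on $\|W\|\le\sqrt m$. Each ratio of Gamma functions is at most $(m/2)^{\ell/2}$, so the density is at most $1$.

The matrix $Q^T(I-K_Q)Z$ is the skew-symmetric part of $Q^TZ$. Hence

$$\|(I-K_Q)Z\|_F^2\ge\frac{\eta^2}2\sum_{a<b\le\ell}\Big(W_{ba}-\frac{\sigma_a}{\sigma_b}W_{ab}\Big)^2.$$

The entries of $W$ on and above the diagonal lie in a ball of radius $\sqrt N$. Given these, the event in (10) confines the other entries to a ball of radius $\sqrt{2N}\,\theta/\eta$. Applying (9) to both balls proves (10).

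Since $\alpha_0>0$, the exponent $\ell(\ell-1)/2$ is at least a fixed positive multiple of $N$. Choose $\theta$ so that (10) is at most $\mathrm e^{-(5+\psi(R))N}$. Then choose $L$ with $2\pi^2L^2\theta^2\ge\psi(R)$. Outside an event of probability at most $\mathrm e^{-5N}$, the remaining matrices contribute at most $1$ to $\Phi(Q)$.

Outside that event, $\Phi(Q)\le2+\mathrm e^{\delta^2N/2}\le\frac12\mathrm e^{\delta^2N}$ for large $m$. ∎

## References

1. F. Augeri. Large deviations of the empirical spectral measure of supercritical sparse Wigner matrices. Preprint, 2024.
2. Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Second edition, Springer, 2010.
3. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
4. A. S. Bandeira, C. Kennedy and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Math. Program.* 160, 2016.
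5. E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.
6. G. D. Chakerian and P. Filliman. The measures of the projections of a cube. *Studia Sci. Math. Hungar.* 21, 1986.
7. B. A. Curtis and B. L. Shader. Sign patterns of orthogonal matrices and the strong inner product property. arXiv:1907.09982, 2019.
8. M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
9. A. Hinrichs, J. Prochno and J. Vybíral. Entropy numbers of embeddings of Schatten classes. arXiv:1612.08105, 2016.
10. R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98, 2003.
11. A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 1986.
12. A. Mészáros. Limiting entropy of determinantal processes. arXiv:1905.11459, 2019.
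13. C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40, 1984.
14. S. J. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.* 43, 1998.
15. A. Tavory. Determining principal component cardinality through the principle of minimum description length. arXiv:1901.00059, 2019.
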